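\documentclass[11pt]{article}
\usepackage[paper=a4paper,textwidth=162mm,textheight=238mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}

\title{Public refusals and the limits of rent equalization\\ in a regulated duopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far rent equalization extends in the duopoly model with a random regulator of A.~Nguyen Huu (\textit{Investment under uncertainty, competition and regulation}, arXiv:1309.1844). In that model a refused application can be renewed at once and for free, and the probability $q_0$ that the regulator refuses everybody is normalized to zero. We let strategies depend on past refusals, assume that each agent has a positive chance of approval, and start the market below the preemption point. Rents then vanish in all equilibria unless $0<q_S\le q_0$, where $q_S$ is the probability that the regulator would admit both agents. Under this condition positive rents exist, and we compute the exact Pareto frontier of equilibrium payoffs, allowing for public signals. Of two regulators with the same normalization, one can force full preemption while the other sustains entry at the monopoly threshold. Off the boundary $q_0=q_S$, the same dichotomy holds in the limit of discrete-time games.
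\end{abstract}

\section{Introduction}

Rent equalization is the central prediction of real option games. When two identical firms can enter a new market, the threat of preemption brings the first entry forward until the leader earns no more than the follower. The principle is due to Fudenberg and Tirole \cite{FT}. Its stochastic version was given firm foundations by Thijssen \textit{et al.} \cite{THK} and by Riedel and Steg \cite{RS}, and Grasselli \textit{et al.} \cite{GLL} priced the value that preemption destroys. Equilibria with late joint investment can exist when the firms have current profits to protect. For entry into a new market, Steg \cite{Steg} shows that preemption cannot be avoided in this way.

Nguyen Huu \cite{NH} adds a regulator to the entry game. At each examination the regulator is willing to admit nobody, agent one only, agent two only, or both, with probabilities $q_0,q_1,q_2,q_S$. Refused agents may apply again while real time is frozen. Strategies in \cite{NH} do not depend on past refusals, and it is concluded that $q_0$ can be set to zero by rescaling the other three probabilities. In the resulting equilibrium, a market that starts low is entered at the usual preemption point. We ask how far these conclusions extend when agents can react to refusals.

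The economic situation is that of a public register of applications. Suppose that the two agents have a tacit understanding to wait. An agent who breaks it may be refused. The refusal costs him neither time nor money, but it warns his rival, who can then apply in his turn. Approval therefore limits the gain from a surprise. The rival's response has force only if the first agent is reluctant to insist, and this reluctance comes from the risk that both are admitted together.

We show that these two effects determine the best equilibria exactly. We assume throughout that each agent has a positive chance of approval and that the market starts below the preemption point. Some equilibrium pays more than the follower's value if and only if
\[
0<q_S\le q_0 .
\]
The second inequality says that, when both agents apply, the regulator issues at most one permit per examination on average. Under this condition we find the largest joint payoff and the whole Pareto frontier (Theorem \ref{th:main}). The bounds hold for all Nash equilibria, including mixed ones. They are attained by pure subgame perfect equilibria, which use a public signal only on the curved part of the frontier.

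The effect can be large. In the numerical example of \cite{NH}, raising $q_0$ from $0.23$ to $0.31$, without changing the normalized regulator, raises the best joint value by about $92\%$. Over all parameters the ratio is unbounded. When $q_0\neq q_S$, the dichotomy also holds for exact equilibria of discrete-time games as the period vanishes (Theorem \ref{th:delay}).

The closest economic mechanism that we know is that of Weeds \cite{Weeds}, where research takes a random time and the threat of a patent race can sustain delay. There the lag changes the payoffs of leader and follower, whereas here these payoffs are unchanged. Private information is also known to soften preemption, see Hopenhayn and Squintani \cite{HS} and Bobtcheff and Mariotti \cite{BM}. In our setting secrecy has the opposite effect and restores preemption. Christensen and Oli\'u \cite{CO} recently constructed preemption equilibria with positive values, under hypotheses which make the value of a monopolist infinite. Here that value is finite.

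Our tools are borrowed from repeated games: the simple punishments of Abreu \cite{Abreu}, the self-generating sets of Abreu \textit{et al.} \cite{APS}, and the replacement of lotteries by deterministic turns, as in Sorin \cite{Sorin} and Fudenberg and Maskin \cite{FM}. The change of measure is that of Beibel and Lerche \cite{BL}.

Section \ref{sec:model} sets up the game. Section \ref{sec:nash} proves the bounds and builds the equilibria which attain them. Section \ref{sec:singular} examines particular regulators, Section \ref{sec:delay} introduces a delay between examinations, and Section \ref{sec:end} discusses what remains open.

\section{The model}\label{sec:model}

\subsection{The investment opportunity}

Under the risk-neutral measure $\Q$, the profit per unit sold follows
\[
dY_t=Y_t\big((r-\delta)\,dt+\eta\, dW_t\big),\qquad Y_0=y,
\]
with $r,\delta,\eta>0$. Entry costs $K>0$. An active agent sells $D_1$ units if he is alone and $D_2\in(0,D_1)$ otherwise. Let $\beta>1$ solve $\frac12\eta^2\beta(\beta-1)+(r-\delta)\beta=r$. The entry thresholds of a monopolist and of a follower are
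\[
Y_M:=\frac{\beta\delta K}{(\beta-1)D_1}\ <\ Y_F:=\frac{\beta\delta K}{(\beta-1)D_2}.
\]
We write $\tau(z):=\inf\{t\ge0:Y_t\ge z\}$ and $\tau_F:=\tau(Y_F)$. If the first entry occurs at a level $z\le Y_F$, then the follower, the leader and a simultaneous entrant receive respectively (see \cite{GLL,NH})
\begin{gather*}
F(z)=\frac{K}{\beta-1}\Big(\frac z{Y_F}\Big)^\beta,\qquad
L(z)=\frac{D_1z}{\delta}-K-\frac{(D_1-D_2)Y_F}{\delta}\Big(\frac z{Y_F}\Big)^\beta,\\
S(z)=\frac{D_2z}{\delta}-K .
\end{gather*}
We measure the gain from leadership and the loss from simultaneous entry by
\[
g(z):=z^{-\beta}\big(L(z)-F(z)\big),\qquad h(z):=z^{-\beta}\big(F(z)-S(z)\big).
\]
Then $g(Y_F)=h(Y_F)=0$, $g(0+)=-\infty$, and
\[
g'(z)=\beta Kz^{-\beta-1}(1-z/Y_M),\qquad h'(z)=-\beta Kz^{-\beta-1}(1-z/Y_F).
\]
Hence $h$ is positive and decreasing on $(0,Y_F)$, while $g$ increases up to $Y_M$ and decreases afterwards. The \emph{preemption point} $Y_L$ is the unique zero of $g$ in $(0,Y_M)$. On $(Y_L,Y_M]$ the ratio $h/g$ decreases strictly from $+\infty$.

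\subsection{The regulator}

At each examination the regulator draws one of the sets $\emptyset,\{1\},\{2\},\{1,2\}$, with probabilities $q_0,q_1,q_2,q_S$. The applicants who belong to this set are admitted and invest. As in \cite[Sections 2.4 and 3.1]{NH}, an agent $i$ who applies alone is thus admitted with probability
\[
a_i:=q_i+q_S .
\]
We label the agents so that $q_1\ge q_2$, and \emph{we always assume $a_2>0$}. The rival of $i$ is denoted by $j$. Note that
\begin{equation}\label{eq:sum}
a_1+a_2=1+q_S-q_0 .
\end{equation}
The game ends at the first admission, with the payoffs above. If nobody has been admitted before $\tau_F$, both agents invest at that time, as in \cite{NH}. Agents are risk-neutral with respect to the regulator's draws.

\subsection{Timing strategies}

A \emph{date} is a pair $(t,k)\in\R_+\times\N$, made of an instant $t$ and a round $k\ge0$. Dates are ordered lexicographically, and $Y$ is frozen during an instant. A single counter replaces the two counters of \cite{NH}. At each date the agents decide simultaneously whether to apply, and an examination takes place if one of them does.

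Public information is a filtration in which $W$ is a Brownian motion. It may contain payoff-irrelevant \emph{signals}. Each agent also holds a private random variable, used for mixing. The private variables and the successive draws are independent of each other and of the public filtration. The \emph{record} at a date is the finite list of earlier examinations, with their dates and the names of the applicants.

\begin{definition}\label{def:strategy}
A strategy is a progressively measurable rule which tells the agent whether to apply, given the date, the public information, the record and his private variable. We require that, when the record is held fixed, the set of dates at which he applies from any given date on is empty or has a first element.
\end{definition}

The dependence on the record is our substantive departure from \cite{NH}. A pair of strategies determines the examinations one after another. Each of them ends the game with probability at least $a_2$, so their number is almost surely finite and the outcome is well defined. A Nash equilibrium is \emph{subgame perfect} if the strategies remain mutual best replies from every stopping date on, whatever the record.

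Discounting can be removed as follows. The process $e^{-rt}Y_t^\beta$, stopped at $\tau_F$, is a bounded $\Q$-martingale. Define a probability $\P$, with expectation $\E$, by
\[
\frac{d\P}{d\Q}=e^{-r\tau_F}(Y_F/y)^\beta\,\mathbf 1_{\{\tau_F<\infty\}}.
\]
For a bounded payoff $\xi$ received at a stopping time $\theta\le\tau_F$, optional stopping gives
\begin{equation}\label{eq:change}
\E^\Q[e^{-r\theta}\xi]=y^\beta\,\E[Y_\theta^{-\beta}\xi].
\end{equation}
Under $\P$, the time $\tau_F$ is finite and $\log Y$ is a Brownian motion with drift until $\tau_F$. Variables independent of $W$ keep their law and their independence.

Let $\tau\le\tau_F$ be the instant at which the game ends, and let $M:=\max_{t\le\tau}Y_t$. Define $(X_1,X_2)$ as
\[
(g(Y_\tau),0),\qquad (0,g(Y_\tau))\qquad\text{or}\qquad(-h(Y_\tau),-h(Y_\tau)),
\]
according to whether agent one, agent two or both invest at $\tau$. By \eqref{eq:change}, the expected payoff of agent $i$ is
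\[
F(y)+y^\beta w_i,\qquad\text{where } w_i:=\E[X_i].
\]
We call $w_i$ his \emph{rent}. An agent who never applies has rent zero, so equilibrium rents are nonnegative. Rent equalization at the preemption point corresponds to $w_1=w_2=0$. The shape of $g$ and the sign of $h$ give
\begin{equation}\label{eq:feasible}
X_j+\kappa X_i\le g(M\wedge Y_M)^+\qquad\text{for all }\kappa\in[0,1].
\end{equation}
Unless stated otherwise, the game starts at $y\le Y_L$.

\section{Best rents and Nash equilibria}\label{sec:nash}

\subsection{Conditions for waiting}

We introduce the functions
\begin{equation}\label{eq:defs}
u_i:=q_ig-q_Sh,\qquad s_i:=\frac{u_i}{1-q_0},\qquad m_i:=\max(s_i,0),\qquad d_i:=a_ig+(1-a_i)m_i .
\end{equation}
Here $s_i$ is the rent of agent $i$ if both agents apply until someone is admitted. He can secure $m_i$ by insisting or by withdrawing. He can secure $d_i$ if his first application takes his rival by surprise.

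These functions are continuous and nondecreasing on $(0,Y_M]$. We have $m_i=0$ on $(0,Y_L]$ and $m_i\le d_i\le g$ on $[Y_L,Y_M]$. Moreover,
\begin{equation}\label{eq:insist}
u_i+q_0m_i\le m_i .
\end{equation}
Define
\begin{equation}\label{eq:Ystar}
\begin{aligned}
Y_i&:=\max\{z\in[Y_L,Y_M]:s_i(z)\le0\},\\
Y^*&:=\max\{z\in[Y_L,Y_M]:d_1(z)+d_2(z)\le g(z)\}.
\end{aligned}
\end{equation}
Both sets contain $Y_L$. The levels $Y_1\le Y_2$ are the thresholds of \cite{NH}, capped at $Y_M$. The level $Y^*$ will govern the equilibrium rents.

\begin{lemma}\label{lem:Ystar}
We have $d_1+d_2\le g$ on $[Y_L,Y^*]$, and $Y^*>Y_L$ if and only if $0<q_S\le q_0$. If $0<q_S<q_0$, then $d_1+d_2<g$ on $(Y_L,Y^*)$.
\end{lemma}

\begin{proof}
On $(Y_L,Y_M]$ the ratio
\[
\frac{d_1+d_2}{g}=a_1+a_2+\sum_{i=1,2}\frac{1-a_i}{1-q_0}\Big(q_i-q_S\frac hg\Big)^+
\]
is nondecreasing, which proves the first claim. If $q_S>0$, it equals $a_1+a_2$ near $Y_L$, and the second claim follows from \eqref{eq:sum}. If $q_S=0$, then $m_1+m_2=g$ and $0<m_i<g$ on this interval. Thus $d_i>m_i$ and $Y^*=Y_L$.

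Finally let $0<q_S<q_0$. At a point where the ratio equals one, a term of the sum is positive. The ratio increases strictly from there on, so this point is $Y^*$.
\end{proof}

\begin{lemma}\label{lem:surprise}
In any Nash equilibrium, for all but countably many $z\in(Y_L,Y_M)$,
\begin{equation}\label{eq:surprise}
\E[X_i\,;\,M\ge z]\ \ge\ d_i(z)\,\P(M\ge z),\qquad i=1,2 .
\end{equation}
\end{lemma}

\begin{proof}
The law of the value of $Y$ at the $n$-th examination has countably many atoms. Take $z$ which is not such an atom for any $n$. Almost surely, nobody applies during the instant $\tau(z)$.

Let agent $i$ follow his strategy before the date $(\tau(z),0)$ and apply at that date. This changes nothing on $\{M<z\}$. On $\{M\ge z\}$ he applies alone, and obtains $g(z)$ with probability $a_i$.

If he is refused and $s_i(z)\le0$, let him never apply again, which yields zero. If he is refused and $s_i(z)>0$, let him apply in all the remaining rounds of the instant. Whatever the rival does in such a round, the game ends with probability at least $a_i$. The expected rent of $i$, given that it ends, is either $s_i(z)$ or $g(z)\ge s_i(z)$. In both cases he gets at least $m_i(z)$ after the refusal. The deviation thus yields at least $d_i(z)$ given $\{M\ge z\}$, and it cannot be profitable.
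\end{proof}

Suppose that $Y^*>Y_L$. For $\lambda\in[0,1]$, let $z_{i,\lambda}\in(Y_L,Y^*]$ solve
\begin{equation}\label{eq:zlambda}
\int_{z_{i,\lambda}}^{Y^*}\frac{g'(z)}{d_i(z)}\,dz=1-\lambda .
\end{equation}
The integral diverges at $Y_L$, because $d_i\le g$ and $g(Y_L)=0$. Hence $z_{i,\lambda}$ exists, is unique, and is continuous in $\lambda$.

\begin{proposition}\label{prop:bound}
In any Nash equilibrium, $M\wedge Y_M\le Y^*$ almost surely and $w_1+w_2\le g(Y^*)$. If $Y^*>Y_L$, then also
\begin{equation}\label{eq:support}
w_j+\lambda w_i\le g(z_{i,\lambda})\qquad\text{for all }\lambda\in[0,1].
\end{equation}
\end{proposition}

\begin{proof}
Let $b$ be the essential supremum of $M\wedge Y_M$. To show $b\le Y^*$ we may assume $b>Y_L$. By \eqref{eq:feasible}, $X_1+X_2\le g(b)$. For $z\in(Y_L,b)$ we have $\P(M\ge z)>0$. Adding the two inequalities \eqref{eq:surprise} gives $d_1(z)+d_2(z)\le g(b)$ for all but countably many such $z$. Letting $z\uparrow b$ yields $b\le Y^*$. The bound on $w_1+w_2$ follows from \eqref{eq:feasible}.

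For \eqref{eq:support}, let $\mu$ be the measure with density $g'/d_i$ on $[z_{i,\lambda},Y^*]$. Its mass is $1-\lambda$. Put $G:=g(M\wedge Y_M)^+$, which equals $g(M\wedge Y^*)^+$ almost surely. Integrating \eqref{eq:surprise} against $\mu$ gives
\[
\E\big[X_i\,\mu([0,M])\big]\ge\E\big[(G-g(z_{i,\lambda}))^+\big].
\]
The weight $\kappa:=\lambda+\mu([0,M])$ lies in $[0,1]$. By \eqref{eq:feasible},
\[
w_j+\lambda w_i\le\E\big[X_j+\kappa X_i-(G-g(z_{i,\lambda}))^+\big]
\le\E\big[G-(G-g(z_{i,\lambda}))^+\big]\le g(z_{i,\lambda}).\qedhere
\]
\end{proof}

\subsection{Solution of the coordination game}

To attain these bounds, an agent who applies too early must be held down to $m_i$. His rival could achieve this by applying in every round, but that threat need not be credible: when $s_1>0>s_2$, it gives agent two a negative rent. We use turn-taking instead.

Equilibria within an instant are verified as follows. Suppose that bounded values are attached to the states of a rule of play. Suppose that conforming for one round preserves the expected value of each agent, and that a unilateral departure does not raise that of the deviator. Suppose also that, under any unilateral deviation, the game ends almost surely during the instant. The value of a deviator is then a bounded supermartingale which ends at his rent, and it is a martingale if he conforms. So the rule is an equilibrium from each state, with the stated values.

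We first need an equilibrium that is defined at all levels.

\begin{lemma}\label{lem:competitive}
There is a pure subgame perfect equilibrium, called \emph{competitive}, whose rents are zero from every level $z\le Y_L$.
\end{lemma}

\begin{proof}
Nobody applies while $Y_t<Y_L$. Consider an instant at which $Y_t\ge Y_L$, and evaluate all functions at $Y_t$.

If $s_2\ge0$, both agents apply in every round. The values are $s_1\ge s_2\ge0$, and abstaining once gives $(1-a_j)s_i\le s_i$.

If $s_2<0$, a single designated agent applies. This is agent one, except in a round following one in which agent one was designated and abstained. The values are $(g,0)$ when agent one is designated and $((1-a_2)g,a_2g)$ when agent two is. In the first state, a departure gives $(1-a_2)g\le g$ to agent one and $u_2<0$ to agent two. In the second, it gives $u_1+q_0g\le(q_1+q_0)g=(1-a_2)g$ to agent one and $0$ to agent two. Under a unilateral deviation, an examination occurs at least every other round.

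All these values vanish at $Y_L$. Entering below $Y_L$ gives a negative rent, so waiting there is optimal.
\end{proof}

\begin{lemma}\label{lem:turns}
Let $z\in(Y_L,Y^*]$ and
\[
I(z):=\{x\in\R^2:\ x_1+x_2=g(z),\ x_1\ge m_1(z),\ x_2\ge m_2(z)\}.
\]
From any date at which $Y_t=z$, each $x\in I(z)$ is the vector of rents of a pure subgame perfect equilibrium. In it, exactly one agent enters during that instant.
\end{lemma}

\begin{proof}
We omit the argument $z$. By Lemma \ref{lem:Ystar}, $d_1+d_2\le g$, and so $a_i<1$ and $m_i<d_i<g$. The states are the points of $I$. Let $x^{(k)}$ be the endpoint of $I$ at which agent $k$ gets $m_k$.

In state $x$, at least one agent $i$ has $x_i\ge d_i$. Designate the first such agent, and let him apply alone. If he is refused, the next state is $x'$, where
\[
x_i'=\frac{x_i-a_ig}{1-a_i},\qquad x_j'=\frac{x_j}{1-a_i}.
\]
These coordinates add up to $g$. We have $x_i'\ge m_i$ because $x_i\ge d_i$, and $x_j'\ge x_j\ge m_j$. So $x'\in I$, and conforming has expected value $x$.

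If agent $k$ alone departs from this rule and nobody is admitted, the next state is $x^{(k)}$. After a joint departure it is $x^{(1)}$. By abstaining, the designated agent gets $m_i\le x_i$. By applying, the other agent gets $u_j+q_0m_j\le m_j\le x_j$, by \eqref{eq:insist}.

Since $m_k<d_k$, the agent designated in state $x^{(k)}$ is the rival of $k$. Under a unilateral deviation an examination therefore occurs at least every other round, and the game ends during the instant. At later instants we prescribe the competitive equilibrium.
\end{proof}

In both lemmas, if nobody applies then each agent is called upon within two rounds. The requirement of Definition \ref{def:strategy} is therefore met. The same will be true of the strategies below.

\subsection{Endpoints and the overall frontier}

A \emph{plan} consists of a target $z\in(Y_L,Y^*]$, a vector $x\in I(z)$, and finitely many publicly observed dates before $\tau(z)$ at which one specified agent applies alone. Nobody applies at the other dates before $\tau(z)$. At $\tau(z)$ the equilibrium of Lemma \ref{lem:turns} starts in state $x$.

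The first departure from the plan is punished from the next round on. If agent $k$ departs alone and $Y_t>Y_L$, play switches to Lemma \ref{lem:turns} in state $x^{(k)}\in I(Y_t)$. In all other cases it switches to the competitive equilibrium. A lone deviator $k$ is thus left with $m_k(Y_t)$ if the game goes on.

\begin{lemma}\label{lem:plan}
Let $U_k$ be the conditional rent of agent $k$ when the plan is followed. Assume that before $\tau(z)$, for $k=1,2$,
\begin{enumerate}
\item[(a)] $U_k\ge d_k(Y_t)$ at the dates where nobody is to apply;
\item[(b)] $U_k\ge m_k(Y_t)$ at the dates where one agent is to apply.
\end{enumerate}
Then the plan and its punishments form a subgame perfect equilibrium.
\end{lemma}

\begin{proof}
Play is an equilibrium after a departure, and from $\tau(z)$ on. A first departure at a date of type (a) yields at most $d_k(Y_t)$. At a date of type (b) it yields at most $m_k(Y_t)$, by \eqref{eq:insist}. In both cases this is at most $U_k$. Conditioning at the date of the first departure shows that no deviation is profitable.
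\end{proof}

The most unequal equilibria give one agent occasional early attempts. The next inequality ensures that his rival tolerates them.

\begin{lemma}\label{lem:shot}
On $(Y_L,Y^*]$ we have $(1-a_j)d_i\ge m_i$.
\end{lemma}

\begin{proof}
We may assume $m_i=s_i$. Put
\[
\vartheta:=q_Sh/g\ge0,\qquad n:=1-q_0=a_1+a_2-q_S,\qquad p:=a_1+a_2-a_1a_2\ge a_j .
\]
By \eqref{eq:defs}, $n(g-s_i)=(a_j+\vartheta)g$, and likewise with $i$ and $j$ exchanged. The inequality $d_1+d_2\le g$ reads $\sum_k(1-a_k)(g-m_k)\ge g$. As $m_k\ge s_k$, it implies
\[
(1-a_1)(a_2+\vartheta)+(1-a_2)(a_1+\vartheta)\ge n,
\]
that is, $(2-a_1-a_2)\vartheta\ge2a_1a_2-q_S$. Hence $\vartheta\ge a_1a_2-q_S=n-p$, and so $p\vartheta\ge a_j\vartheta\ge a_j(n-p)$. This gives $p(a_j+\vartheta)\ge a_jn$, or $p(g-m_i)\ge a_jg$. To conclude, note that $(1-a_j)d_i-m_i=p(g-m_i)-a_jg$.
\end{proof}

We can now state the main result.

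\begin{theorem}\label{th:main}
Consider the game of Section \ref{sec:model}, with $a_1,a_2>0$ and $y\le Y_L$.
\begin{enumerate}
\item[(i)] If $q_S=0$ or $q_S>q_0$, both rents are zero in every Nash equilibrium.
\end{enumerate}
Assume now $0<q_S\le q_0$, so that $Y^*>Y_L$.
\begin{enumerate}
\item[(ii)] Let $z\in(Y_L,Y^*]$, and let $x_1+x_2=g(z)$ with $x_k\ge d_k(z)$ for $k=1,2$. There is a pure subgame perfect equilibrium without signals, with rents $x$, in which a single agent enters at $\tau(z)$. The largest joint rent over all Nash equilibria is $g(Y^*)>0$.
\item[(iii)] For $\lambda\in[0,1]$, the largest value of $w_j+\lambda w_i$ over all Nash equilibria, with arbitrary public signals, is $g(z_{i,\lambda})$. It is attained by a pure subgame perfect equilibrium with rents
\begin{equation}\label{eq:arc}
w_i=d_i(z_{i,\lambda}),\qquad w_j=g(z_{i,\lambda})-\lambda\, d_i(z_{i,\lambda}).
\end{equation}
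\item[(iv)] With public signals, Nash and subgame perfect equilibria have the same Pareto frontier of rents. It consists of the two arcs \eqref{eq:arc}, for $i=1,2$, and of the segment given by (ii) for $z=Y^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i)} By Lemma \ref{lem:Ystar} and Proposition \ref{prop:bound}, $w_1+w_2\le g(Y_L)=0$. Both rents are nonnegative.

\textbf{(ii)} Use the plan with target $z$, vector $x$ and no early application. Then $U_k=x_k\ge d_k(z)\ge d_k(Y_t)$ before $\tau(z)$, and Lemma \ref{lem:plan} applies. Such an $x$ exists for $z=Y^*$, and Proposition \ref{prop:bound} gives the matching bound.

\textbf{(iii)} The bound is \eqref{eq:support}. To attain it, write $z_0:=z_{i,\lambda}$. Take a Poisson point process on $(z_0,Y^*)$, independent of $W$, whose intensity is $1/a_j$ times the Stieltjes measure of $\log d_i$. This measure is finite and has no atom. Each point is disclosed when $Y$ first reaches it, and agent $j$ then applies once, in round $0$. The target is $Y^*$, with $x_i=d_i(Y^*)$ and $x_j=g(Y^*)-d_i(Y^*)$.

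Consider a date at which nobody is to apply. Let $\zeta$ be the larger of $z_0$ and the running maximum of $Y$. Given the past, the points above $\zeta$ still form a Poisson process. Each of them leads to an admission with probability $a_j$. By thinning, a level $z\in[\zeta,Y^*]$ is reached without admission with probability $d_i(\zeta)/d_i(z)$. Therefore $U_i=d_i(\zeta)$, and integration by parts gives
\begin{align*}
U_j&=-d_i(\zeta)\int_\zeta^{Y^*}g\;\mathrm d\Big(\frac1{d_i}\Big)+\frac{d_i(\zeta)}{d_i(Y^*)}\big(g(Y^*)-d_i(Y^*)\big)\\
&=g(\zeta)-d_i(\zeta)+d_i(\zeta)\int_\zeta^{Y^*}\frac{g'(z)}{d_i(z)}\,dz\ \ge\ d_j(\zeta).
\end{align*}
Since $Y_t\le\zeta$, condition (a) holds.

At a date where $j$ is to apply, $Y_t=\zeta$. The conditional rent of $i$ is $(1-a_j)d_i(\zeta)$, which is at least $m_i(\zeta)$ by Lemma \ref{lem:shot}. That of $j$ is at least $a_jg(\zeta)+(1-a_j)d_j(\zeta)\ge m_j(\zeta)$. So condition (b) holds. Setting $\zeta=z_0$ and using \eqref{eq:zlambda} gives \eqref{eq:arc}.

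\textbf{(iv)} Denote the vector \eqref{eq:arc} by $w^{i,\lambda}$. The arcs and the segment form a continuous curve of subgame perfect rents. It joins $w^{1,0}$, which maximizes $w_2$, to $w^{2,0}$, which maximizes $w_1$. Every other point of the curve maximizes a linear form with positive coefficients, and so is Pareto optimal.

The two ends are Pareto optimal as well. Indeed, if an equilibrium has $w_j=w^{i,0}_j$, then for $\lambda>0$
\[
w_j+\lambda w_i\le w_j^{i,\lambda}+\lambda w_i^{i,\lambda}\le w_j+\lambda w_i^{i,\lambda},
\]
and letting $\lambda\downarrow0$ gives $w_i\le w_i^{i,0}$.

Finally, let $w$ be any vector of equilibrium rents. If $w_1\le w_1^{1,0}$, then $w\le w^{1,0}$ coordinatewise. Otherwise $w$ has the same first coordinate as a point of the curve, and is weakly dominated by that point.
\end{proof}

The inequality $d_1+d_2\le g$ plays two roles in this proof. It says that the gain from leadership is large enough to pay both agents for waiting. It also says that, in every state of Lemma \ref{lem:turns}, some agent can be given the next turn. For this reason, requiring credible threats costs nothing on the frontier.

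\section{Singular cases}\label{sec:singular}

\subsection{Regulators with the same normalization}

Proposition 4 of \cite{NH} identifies all the regulators
\begin{equation}\label{eq:family}
\big(q_0,\ (1-q_0)\bar q_1,\ (1-q_0)\bar q_2,\ (1-q_0)\bar q_S\big),\qquad 0\le q_0<1,
\end{equation}
where $(\bar q_1,\bar q_2,\bar q_S)$ is a fixed probability vector. The functions $m_i$ and the levels $Y_i$ are the same for all of them. Write $\bar a_i:=\bar q_i+\bar q_S$.

\begin{corollary}\label{cor:family}
Let $\bar q_S>0$ and $z\in(Y_L,Y_M]$. The regulator \eqref{eq:family} admits an equilibrium with joint rent at least $g(z)$ if and only if
\begin{equation}\label{eq:rate}
1-q_0\ \le\ \frac{g-m_1-m_2}{\bar a_1(g-m_1)+\bar a_2(g-m_2)}\,(z).
\end{equation}
The largest joint rent is zero for $q_0<\bar q_S/(1+\bar q_S)$ and jumps to $g(Y_1)>0$ at this value. It equals the feasible maximum $g(Y_M)$ for all $q_0$ close enough to one.
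\end{corollary}

\begin{proof}
Since $d_i=m_i+(1-q_0)\bar a_i(g-m_i)$, inequality \eqref{eq:rate} says that $z\le Y^*$. Its right side is positive because $m_i\le\bar q_ig$. The value $q_0=\bar q_S/(1+\bar q_S)$ is the one at which $q_0=q_S$. There $a_1+a_2=1$, so $d_1+d_2\le g$ holds exactly where $m_1=m_2=0$.
\end{proof}

Table \ref{tab:ex} evaluates these formulas for the example in Figure 1 of \cite{NH}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
$q_0$ & $Y^*$ & Best joint value divided by $2F(y)$\\ \hline
less than $3/13$ & $Y_L\approx0.37$ & $1$\\
$3/13\approx0.231$ & $Y_1\approx0.53$ & $\approx1.84$\\
at least $0.31$ & $Y_M\approx0.64$ & $\approx1.92$\\ \hline
\end{tabular}
\caption{$(K,r,\delta,\eta,D_1,D_2)=(10,0.03,0.08/3,0.2,1,0.35)$ and $(\bar q_1,\bar q_2,\bar q_S)=(0.5,0.2,0.3)$.}
\label{tab:ex}
\end{table}

\subsection{The Cournot and Stackelberg regulators}

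A Stackelberg regulator never admits both agents: $q_S=0$. By Theorem \ref{th:main}(i), he leaves no rent, however often he refuses.

A Cournot regulator accepts all applicants with probability $a\in(0,1]$ and refuses them all otherwise. Then $m_i=0$ and $d_i=ag$. All rents vanish if $a>1/2$, whereas $Y^*=Y_M$ if $a\le1/2$. In the second case, with $\rho:=D_2/D_1$, the best joint value divided by the competitive value $2F(y)$ is
\[
\frac12\Big(1+\frac{L(Y_M)}{F(Y_M)}\Big)=\frac12\Big(1+\rho^{-\beta}-\beta(\rho^{-1}-1)\Big).
\]
This tends to infinity as $\rho\downarrow0$. A regulator who tosses a fair coin is thus enough to make the competitive prediction fail by an arbitrarily large factor.

Still for $a\le1/2$, equation \eqref{eq:zlambda} gives $g(z_{i,\lambda})=e^{-a(1-\lambda)}g(Y_M)$. The amount $y^\beta g(Y_M)$ is the value of the exclusive right to lead, which is the priority option of \cite{GLL}. The best equilibrium for an agent therefore gives him exactly the fraction $e^{-a}$ of this option, although the regulator treats the two agents alike.

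\subsection{Confidential applications}

\begin{proposition}\label{prop:secret}
Suppose that a strategy may depend on the record only through the agent's own applications. Then, for $a_1,a_2>0$ and $y\le Y_L$, both rents are zero in every Nash equilibrium.
\end{proposition}

\begin{proof}
In the proof of Lemma \ref{lem:surprise}, let agent $i$ apply in all rounds of the instant $\tau(z)$. His rival sees no change and does not apply. So \eqref{eq:surprise} holds with $g$ in place of $d_i$. In the proof of Proposition \ref{prop:bound}, $b>Y_L$ would now give $2g(b)\le g(b)$, which is impossible. We conclude by \eqref{eq:feasible}.
\end{proof}

\section{Delay between examinations}\label{sec:delay}

We now remove the frozen rounds. In the game $\Gamma_\Delta$, the regulator sits only at the times $k\Delta<\tau_F$. Each sitting has one round, preceded by an independent public signal that is uniform on $[0,1]$. The record is public, and the payoffs $L,F,S$ at the first admission are unchanged. This is an ordinary discounted stochastic game, in which $Y$ moves while a punishment is carried out.

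We use the theorem of Nowak and Raghavan \cite{NR} in the following form. Consider a discounted stochastic game with a Borel state space, finite action sets and bounded measurable payoffs, whose transitions have densities with respect to a fixed probability. With public signals, it has a subgame perfect equilibrium which is \emph{stationary}: mixed actions are measurable functions of the current state and signal. This applies to $\Gamma_\Delta$ under $\Q$, with state space $(0,Y_F)$ and one absorbing state.

\subsection{A bound on limit rents}

\begin{lemma}\label{lem:limit}
Let $\Delta_n\to0$ and $y_n\to y_0\in(0,Y_M)$. Let $w^n$ be the rents of a Nash equilibrium of $\Gamma_{\Delta_n}$ started at $y_n$. Then
\[
\limsup_n\,(w_1^n+w_2^n)\le g(y_0\vee Y^*).
\]
If the equilibria are stationary, the bound improves to $g(y_0\vee Y_L)$.
\end{lemma}

\begin{proof}
Let $X^n,M_n$ describe the outcomes. For $z\in(y_0\vee Y_L,Y_M)$ and $\ell\ge1$, let $B_n^\ell(z)$ be the event that, in equilibrium, someone applies at one of the first $\ell$ sittings after $\tau(z)$.

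An examination at time $t$ causes this event only for levels $z$ first reached during $[t-\ell\Delta_n,t]$. These levels lie in an interval of length at most $\omega_n$, the modulus of continuity of $Y$ on $[0,\tau_F]$ at scale $\ell\Delta_n$. Now $\omega_n\le Y_F$, and $\omega_n\to0$ in probability. The number $N_n$ of examinations satisfies $\P(N_n>k)\le(1-a_2)^k$. By the Cauchy--Schwarz inequality,
\[
\int\P(B_n^\ell(z))\,dz\le\E[N_n\omega_n]\longrightarrow0 .
\]
Pass to a subsequence which realizes the upper limit, along which $M_n$ converges in law to some $M$, and along which $\P(B_n^\ell(z))\to0$ for every $\ell$ and almost every $z$. Fix such a $z$ which is not an atom of $M$.

Let agent $i$ apply at the first sitting after $\tau(z)$. Afterwards, let him apply always if $s_i(z)>0$, and never otherwise. For $f=g$ or $h$, formula \eqref{eq:change} shows that $\E|f(Y_{t\wedge\tau_F})-f(z)|$, for $Y_0=z$, is bounded in $t$ and tends to zero with $t$. The deviator makes a $k$-th application only after $k-1$ unfavorable draws, and the draws are independent of $Y$. Summing over $k$, we see that replacing $g(Y_\tau),h(Y_\tau)$ by $g(z),h(z)$ changes his expected rent on $\{M_n\ge z\}$ by $o(1)$. Outside $B_n^1(z)$ his first application is unopposed. The argument of Lemma \ref{lem:surprise} therefore gives
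\begin{equation}\label{eq:approx}
\E[X_i^n\,;\,M_n\ge z]\ge d_i(z)\,\P(M_n\ge z)-o(1).
\end{equation}

In the stationary case, let him apply at every sitting after $\tau(z)$. The rival's moves do not depend on the record, so outside $B_n^\ell(z)$ the first $\ell$ applications are unopposed. Letting $n$ and then $\ell$ tend to infinity, we obtain \eqref{eq:approx} with $g$ in place of $d_i$.

Let $b$ be the essential supremum of $M\wedge Y_M$. By \eqref{eq:feasible}, the limit of $w_1^n+w_2^n$ is at most $g(b)^+$, so we are done if $b\le y_0\vee Y_L$. Otherwise add the inequalities \eqref{eq:approx} and pass to the limit. This gives $d_1(z)+d_2(z)\le g(b)$ for almost every $z\in(y_0\vee Y_L,b)$, and hence $b\le Y^*$. In the stationary case it gives $2g(b)\le g(b)$, which is impossible.
\end{proof}

\subsection{Persistence of the rents}

\begin{theorem}\label{th:delay}
Let $a_1,a_2>0$ and $y\le Y_L$. Let $R_\Delta$ be the supremum of $w_1+w_2$ over the subgame perfect equilibria of $\Gamma_\Delta$. If $q_S=0$ or $q_S>q_0$, then $R_\Delta\to0$ as $\Delta\downarrow0$. If $0<q_S<q_0$, then
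\[
0<g(Y^*\wedge Y_2)\le\liminf_{\Delta\downarrow0}R_\Delta\le\limsup_{\Delta\downarrow0}R_\Delta\le g(Y^*).
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma \ref{lem:limit}. Assume $0<q_S<q_0$, so that $Y^*\wedge Y_2>Y_L$. Fix $Y_L<z<\bar z<Y^*\wedge Y_2$ and put $J:=(Y_L,\bar z)$. It suffices to build equilibria whose joint rent tends to $g(z)$. Let
\[
\gamma:=\frac{u_1(\bar z)}{g(\bar z)}<q_1,\qquad \sigma:=\frac{m_1(\bar z)}{g(\bar z)}=\frac{\gamma^+}{1-q_0}.
\]
On $J$ we have $u_1\le\gamma g$ and $u_2\le0$.

In this proof, an equilibrium is a subgame perfect equilibrium given measurably for all initial levels. Its rents form a function $v$ with values in $[0,g(Y_M)]^2$. Limits and $o(1)$ terms are as $\Delta\downarrow0$, locally uniformly on $J$. Let $A$ be the set of $x\in[0,1]$ for which some family of equilibria has rents tending to $(xg,(1-x)g)$. It is closed by a diagonal argument, and convex thanks to the public signal.

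An equilibrium $v$ played from the next sitting on has present value $c:=\E[v(Y_{\Delta\wedge\tau_F})]$, where $v(Y_F)=0$. This value is a function of the current level. Any asymptotic bound on $v$ by a continuous function on $J$ passes to $c$.

We build new equilibria by adding a first sitting, with a prescribed pair of actions and an equilibrium following each pair of actions. At levels where the prescription is not an equilibrium of that sitting, we play a stationary equilibrium instead. It is thus enough to check incentives on each compact subset of $J$ for small $\Delta$.

\textbf{Step 1: $1\in A$.} Suppose that the continuation value $c$ does not depend on the actions. Then ``$i$ applies alone'' is an equilibrium of the first sitting if and only if
\begin{equation}\label{eq:stage}
c_i\le g\qquad\text{and}\qquad u_j\le q_jc_j .
\end{equation}
Begin with a stationary equilibrium as continuation. By Lemma \ref{lem:limit}, $c_1+c_2\le g+o(1)$. Choose $\varepsilon\in(0,1/2)$ with $\gamma\le q_1(1-\varepsilon)$. Where $c_1\le(1-\varepsilon)g$, let agent one apply alone. Elsewhere $c_2\le\varepsilon g+o(1)$ and $u_1\le q_1c_1$, and we let agent two apply alone. In both cases \eqref{eq:stage} holds. The new rent of agent one is at most $(1-\varepsilon')g+o(1)$, where $\varepsilon':=\min\{(1-a_1)\varepsilon,a_2\}>0$.

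Now add, one at a time, $\ell$ earlier sittings at which agent one applies alone. By induction, after $k$ additions his rent is at most $(1-(1-a_1)^k\varepsilon')g+o(1)$, so \eqref{eq:stage} holds for the next addition. The final rents satisfy
\[
\big(1-(1-a_1)^\ell\big)g-o(1)\le v_1\le g+o(1),\qquad 0\le v_2\le(1-a_1)^\ell g(Y_M)+o(1).
\]
Letting $\ell$ grow slowly enough as $\Delta\downarrow0$ gives $1\in A$.

\textbf{Step 2: $[\sigma,1]\subset A$.} We know that $A=[x_0,1]$ for some $x_0$. Suppose $x_0>\sigma$. Then
\[
\gamma+q_0x_0<x_0,\qquad \gamma+q_0x_0<q_1+q_0=1-a_2,\qquad (1-a_2)x_0<x_0 .
\]
Hence there is $x\in[x_0,1]$ with $\gamma+q_0x_0<(1-a_2)x<x_0$. Let agent two apply alone. Continue with the family attaining $x$ if both conform, with the one attaining $x_0$ if agent one alone departs, and with the one attaining $1$ otherwise.

In the limit, agent one gets $(1-a_2)xg$ by conforming and at most $(\gamma+q_0x_0)g$ by departing. Agent two gets at least $a_2g$ by conforming and zero by departing. Both incentives are strict, so $(1-a_2)x\in A$. This contradicts the definition of $x_0$.

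\textbf{Step 3: waiting.} By Lemma \ref{lem:Ystar}, $d_1+d_2<g$ at $\bar z$, where $m_2=0$. We can thus choose $x$ with
\[
a_1+(1-a_1)\sigma<x<1-a_2 ,
\]
and $x\in A$ by Step 2. Let nobody apply until the first sitting at which $Y\ge z$, and then play the family attaining $x$. Immediately after $\tau(z)$, the path of $Y$ spends open intervals of time above $z$. Hence the level at that sitting tends to $z$ in probability, uniformly in the position of the time grid. The rents from waiting therefore tend to $(x,1-x)g(z)$, uniformly over current levels in $(0,z)$.

Choose $z'\in(Y_L,z)$ with $g(z')<\min(x,1-x)\,g(z)$. Refused applications below $z'$ are ignored. Applying there is unprofitable for small $\Delta$, since admission gives less than waiting. A refused application at a level in $[z',z)$ is followed by the family attaining $\sigma$ if agent one applied, and by the one attaining $1$ otherwise. Such a deviation gives at most
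\[
\big(a_1+(1-a_1)\sigma\big)g(z)+o(1)\quad\text{to agent one,}\qquad a_2\,g(z)+o(1)\quad\text{to agent two.}
\]
Both amounts are below the rent from waiting for small $\Delta$. By the one-shot deviation principle for discounted games, we have an equilibrium. Its joint rent tends to $g(z)$.
\end{proof}

When $q_0\ne q_S$ and $Y^*\le Y_2$, the limit is exactly the value $g(Y^*)$ of Theorem \ref{th:main}. This covers every Cournot regulator with $a\neq1/2$. It also covers the example of Table \ref{tab:ex} for every $q_0\ne3/13$, since $s_2(Y_M)<0$ there.

\section{Criticism and extensions}\label{sec:end}

For a market that starts below the preemption point, with both agents eligible, the payoffs found in \cite{NH} are the only equilibrium payoffs when applications are confidential, when the regulator never admits both agents, or when he admits both more often than he refuses both. In every remaining case better equilibria exist, and Theorem \ref{th:main} says exactly how much better they can be. Three limitations should be kept in mind.

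First, the competitive equilibrium never disappears. Our results bound what tacit coordination can achieve, but do not select an equilibrium. We have also described only the Pareto frontier, and not the whole set of equilibrium payoffs.

Second, the discrete-time result is incomplete. We have not determined the limit of $R_\Delta$ when $q_0=q_S>0$ or when $Y^*>Y_2$. Above $Y_2$, agent two gains from joining an application of agent one, and Step 1 of our construction fails.

Third, the regulator follows a fixed lottery. Corollary \ref{cor:family} and Proposition \ref{prop:secret} show that his refusal rate and his disclosure policy both matter, even when applications are free and instantaneous. It would be natural to let him choose them in order to maximize welfare, and to allow more than two applicants.

\end{document}
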